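\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Sharp Thresholds on Cache Size and Coalition Size\\ in the Data Placement Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much extra cache and how much cooperation make every equilibrium of the data placement game efficient. Access costs are the $p$th power of a metric, coalitions of up to $s$ cache slots minimize their joint cost, and the caches are $g$ times larger than those of the optimal solution used for comparison. We fix $p$ and $g$ and first take placement costs to be zero. If $g\le 2^p-1$, coalitions of subpolynomial size leave the price of anarchy unbounded. If $g>2^p-1$, there is a threshold at
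$s^*=\min\{\log_g m,\sqrt{2\log_g\Delta}\}$,
where $m$ is the total original capacity and $\Delta$ is the ratio of the largest to the smallest positive access cost. Outside a window of logarithmic width in $s^*$, the price of anarchy is bounded by a constant above the threshold and is at least exponential in $s^*-s$ below it. As the smallest cache grows, our constant tends to the best possible one, which is $\frac{g+1}{g-1}$ for metric costs and $(\frac{g+1}{g-3})^2$ for squared metric costs. With arbitrary placement costs and $g>2^p-1$, the threshold is $\log_g m$ up to an additive constant.
\end{abstract}

\noindent\textbf{Keywords:} Data placement; potential games; price of anarchy; coalitions; resource augmentation; local search; Glauber dynamics.

\section{Introduction}

In the data placement problem, agents with limited caches store copies of resources so that all demands are served at low cost. Etesami \cite{source} gave each cache a cost function that turns the problem into an exact potential game, with no metric assumption on the access costs. Best responses therefore converge to a pure Nash equilibrium. That paper expects such equilibria to be poor in the worst case, and observes that even facility location needs moves richer than a change at a single site. A system designer has two obvious remedies: install larger caches, or let small groups of caches act together. Our goal is to determine how much of each is needed before every equilibrium is nearly as good as the optimal allocation for the original caches.

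\subsection{Related Work}

For metric access costs, centralized algorithms achieve constant approximation factors \cite{brs,swamy,kls}, most recently $1+2e$ \cite{etesami26}. These results do not address equilibria. The bound on equilibria in \cite{source} involves the cost of evacuating each cache, which can be arbitrarily larger than the optimum. Vetta's theorem \cite{vetta} guarantees half of the optimal \emph{savings}, which gives no ratio for the cost. Avrachenkov, Goseling, and Serbetci \cite{ags} exhibit suboptimal equilibria in a related caching game.

For $k$-median and its $\ell_p$ versions, swaps of bounded size have a constant locality gap \cite{arya,gt}, and extra facilities bring the $k$-median gap close to one \cite{kpr}. Data placement has a separate budget at every cache, and bounded swaps are known to fail under such partition constraints \cite{kknss}. The closest work in technique is the analysis of mobile facility location by Ahmadian, Friggstad, and Swamy \cite{afs}. They decompose two solutions into paths and cycles of relocations, and they show an unbounded locality gap when movement and service costs are unrelated. We borrow the use of such a decomposition from them. The nearest-facility map and the use of Minkowski's inequality come from \cite{gt}.

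Comparing an equilibrium with a handicapped optimum follows Roughgarden and Tardos \cite{rt}; see \cite{cffht} for metric assignment with enlarged capacities. Our equilibria correspond to the $k$-strong equilibria of common interest games \cite{fppm}. It is well known that spare capacity yields augmenting paths of logarithmic length in bipartite matching (see, e.g., \cite{bhr}), and this is the idea behind our term $\log_g m$. The exponent $p$ is the metricity parameter of \cite{bh}.

To our knowledge, no constant bound on the cost of equilibria of this game was known, with or without larger caches. We show that neither remedy suffices alone and locate the threshold for each. Two features have no counterpart in the works above. First, a specific amount of extra cache, $g>2^p-1$, is necessary and sufficient. Second, without placement costs, coalitions of size about $\sqrt{2\log_g\Delta}$ suffice however large the network is, and the constant $\sqrt2$ is optimal. The square root appears because all resources live in one space. A displaced copy can therefore jump over part of a chain of relocations, and the overhead allowed for jumping grows exponentially along the chain.

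\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$. The indicator of an event is $\ind[\cdot]$. The parameters $p$, $g$, and $u$ introduced below are fixed, and constants may depend on them.

\section{Problem Formulation and Preliminary Results}

There are $n$ agents and $k$ resources. Agent $j$ demands resource $\ell$ at rate $w_j^\ell\ge0$, and storing $\ell$ at agent $i$ costs $f_i^\ell\ge0$. The access costs are
\[
c_{ij}=r(i,j)^p,\qquad\text{where $r$ is a metric and } p\ge1 .
\]
We merge collocated agents and scale so that $1\le c_{ij}\le\Delta$ for $i\ne j$. Every symmetric cost matrix with zero diagonal and positive off-diagonal entries has this form for some $p$, for instance $p=\max\{1,\log_2\Delta\}$.

Agent $i$ has an original cache size $u_i\ge0$, with $\sum_iu_i\le m$, and every nonzero $u_i$ is at least $u\ge1$. Agents without a cache are allowed, as in \cite{brs}; only Proposition~\ref{prop:tree} uses them. The game is played with enlarged caches of integer sizes $U_i\ge gu_i$, where $g\ge1$.

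As in \cite{source}, every cache slot is a player. A slot $a$ has the location and placement costs of its agent. It chooses $x_a\in[k]\cup\{0\}$, where $0$ means empty and costs nothing. Let $X^\ell=\{a:x_a=\ell\}$ and $d(j,S)=\min_{a\in S}c_{aj}$. An allocation $x$ is \emph{feasible} if every $X^\ell$ is nonempty, and its cost is
\[
\Phi(x)=\sum_{j,\ell}w_j^\ell\, d(j,X^\ell)+\sum_a f_a^{x_a}.
\]
We let $\OPT$ be the minimum cost under the \emph{original} sizes $u_i$, which we assume admit a feasible allocation. A nonempty coalition $S$ of slots has the joint cost
\[
c_S(x)=\sum_{j,\ell}w_j^\ell\big(d(j,X^\ell)-d(j,S)\big)^++\sum_{a\in S}f_a^{x_a}.
\]
For $|S|=1$ this is the cost function of \cite{source}, whose potential property extends as follows.

\begin{lemma}\label{lem:potential}
If feasible allocations $x,x'$ agree outside $S$, then $c_S(x')-c_S(x)=\Phi(x')-\Phi(x)$.
\end{lemma}
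\begin{proof}
We have $\Phi(x)-c_S(x)=\sum_{j,\ell}w_j^\ell d(j,X^\ell\cup S)+\sum_{a\notin S}f_a^{x_a}$, which does not depend on the actions in $S$.
\end{proof}

A feasible allocation is an \emph{$s$-equilibrium} if no coalition of at most $s$ slots can lower its joint cost by a feasible deviation. Thus $1$-equilibria are the pure Nash equilibria. Let $\PoA(s,m,\Delta)$ be the supremum of $\Phi(x)/\OPT$ over all $s$-equilibria of all instances as above \emph{with zero placement costs}. We return to placement costs in Section~\ref{sec:placement}.

Our bounds are expressed through the function
\[
G_\gamma(Y,Z)=(1-\gamma)(2Y+Z)^p+\gamma(2Y+3Z)^p-(g+1)Y^p+gZ^p,\qquad \gamma\in[0,1].
\]
It is homogeneous of degree $p$ and strictly increasing in $Z$. Moreover, $G_\gamma(1,0)=2^p-1-g$ and $G_\gamma(1,1)>0$. Hence, for $g>2^p-1$, there is a unique $\lambda_\gamma>1$ with $G_\gamma(\lambda_\gamma,1)=0$. For example,
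\[
\lambda_\gamma=\frac{g+1+2\gamma}{g-1}\quad(p=1),\qquad\qquad \lambda_0=\frac{g+1}{g-3}\quad(p=2).
\]
For $g\le2^p-1$ we set $\lambda_0=\infty$. We begin with a limit on what cooperation can achieve.

\begin{proposition}\label{prop:tree}
For every $R<\lambda_0^p$ there are constants $\Delta$ and $K$ such that $\PoA(s,(2s)^K,\Delta)\ge R$ for all $s\ge1$. In particular, if $g\le2^p-1$, coalitions of size $m^{o(1)}$ give no constant bound.
\end{proposition}
\begin{proof}
Choose $1<\lambda<\lambda_0$ with $\lambda^p>R$. Put $A=\lambda^p-1$ and $B=(2\lambda+1)^p-\lambda^p$. Then $B-gA=G_0(\lambda,1)>0$. Choose an integer $u'\ge u$ so large that $U=\lceil gu'\rceil$ and $\bar g=U/u'$ satisfy $B>\bar gA$. Then choose a multiple $q=O(s)$ of $u'$ with
\begin{equation}\label{eq:q}
(q-s)B\ge\bar gqA .
\end{equation}

\emph{The instance.} The metric is a rooted tree whose edges have length $\lambda+1$. Every vertex of depth less than $H$ has $\bar gq$ children. Every vertex of depth at most $H$ has original size $u'$ and enlarged size $U$. In the allocation $x$, it holds $U$ resources that are stored nowhere else. Each vertex of depth $H$ has one child, of original size $U$ and enlarged size $\lceil gU\rceil$, which is empty in $x$.

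For a vertex of depth $t<H$, assign $u'$ of its resources to each child, cyclically, so that every resource is assigned to exactly $q$ children. On the edge to each child, put an agent without a cache at distance $\lambda$ from the parent and $1$ from the child. It demands each resource assigned to that child at rate $w_t=(\bar gq)^{-t}$. Define $\pi_t=A(\bar gq)^{1-t}$ for $0\le t\le H$ and $\pi_{H+1}=0$. Each vertex of depth $H$ demands its own resources at rate $\pi_H$.

The total demand on the edges of each of the first $H$ levels is $Uq$, so $\Phi(x)=UqH\lambda^p$. With the original sizes, we can store every resource at its assigned children, and the resources of depth $H$ at the single child. Hence
\[
\OPT\le Uq\big(H+\bar gA(\lambda+1)^p\big).
\]
The ratio exceeds $R$ for a large constant $H$. Then $\Delta$ is a constant and the total capacity is polynomial in $s$.

\emph{Stability.} Give each vertex of depth $t$ the price $\pi_t$. Consider a resource held at a vertex $i$ of depth $t$. For a nonempty set $V$ of vertices, let $C(V)$ be the access cost of this resource when it is stored at $V$, and let $\pi(V)$ be the total price of $V$. We claim that
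\begin{equation}\label{eq:price}
C(V)+\pi(V)\ge C(\{i\})+\pi_t\qquad\text{whenever } |V\setminus\{i\}|\le s .
\end{equation}
For $t=H$, either $i\in V$ or $C(V)\ge\pi_H$, and $C(\{i\})=0$. Let $t<H$. One of the $q$ demanding agents gets closer than $\lambda$ only if the child on its edge belongs to $V$. It then saves $w_tA=\pi_{t+1}$, the price of that child. So it remains to account for $\pi_t$. If $V$ contains a vertex of depth at most $t$, that vertex has price at least $\pi_t$. Otherwise $i\notin V$ and $|V|\le s$. At least $q-s$ demanding agents then have no member of $V$ below them, and each is at distance at least $2\lambda+1$ from $V$. By \eqref{eq:q}, they lose at least $(q-s)w_tB\ge\pi_t$. This proves \eqref{eq:price}.

Now sum \eqref{eq:price} over all resources after a deviation by at most $s$ slots. All caches of positive price are filled with distinct resources in $x$, so the total price cannot increase. Therefore the access cost cannot decrease.
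\end{proof}

\section{A Relay Decomposition for the Data Placement Game}\label{sec:relay}

From now on $g>1$, and we set
\[
\gamma=\min\Big\{1,\ \frac{2g}{(g-1)^2u}\Big\}.
\]
Fix a feasible allocation $x$ for the enlarged caches and an optimal allocation for the original caches. We view the latter as a set $O$ of at most $m$ \emph{copies}, each a pair of an agent and a resource. For $o\in O$, let $\nu(o)$ be a nearest slot that holds the resource of $o$ in $x$.
\begin{itemize}
\item If $\nu(o)$ belongs to the agent of $o$, the slot $\nu(o)$ is \emph{fixed}. Otherwise the copy $o$ is \emph{missing}.
\item A slot $a$ is \emph{bound} if it is not fixed and $\nu^{-1}(a)\ne\emptyset$. We then let $\sigma(a)$ be a copy in $\nu^{-1}(a)$ nearest to $a$.
\end{itemize}
Thus $\sigma$ is an injection from bound slots to missing copies.

Suppose agent $i$ has $e_i$ fixed slots. It has $n_i\le u_i-e_i$ missing copies and $N_i=U_i-e_i$ non-fixed slots, so
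\begin{equation}\label{eq:slack}
N_i\ge gn_i,\qquad N_i-n_i\ge(g-1)u_i .
\end{equation}
Independently at each agent, choose a uniformly random injection $\varphi$ from its missing copies to its non-fixed slots. A slot in the image of $\varphi$ is \emph{hit}. Draw the arcs $o\to\varphi(o)$, and the arcs $a\to\sigma(a)$ for slots $a$ that are hit and bound. They partition the missing copies and hit slots into at most $m$ sequences
\[
P=(o_1,a_1,o_2,a_2,\dots,o_T,a_T),\qquad a_t=\varphi(o_t),\quad o_{t+1}=\sigma(a_t),
\]
in which either $a_T$ is not bound or $\sigma(a_T)=o_1$. Cycles are cut at an arbitrary copy. We call these sequences \emph{relays}, and we call $t$ the \emph{position} of $a_t$. Lemma~\ref{lem:chain} in Appendix~I shows that, for every slot $a$ and every other slot $b$ holding the same resource,
\begin{equation}\label{eq:prob}
\PP(a\text{ has position at least }t)\le g^{-t},\qquad \PP(a,b\text{ lie in the same relay})\le\gamma/g .
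\end{equation}

A set $Q$ of missing copies and non-fixed slots is \emph{closed} if it contains $\varphi(o)$ for each of its copies $o$, and $\sigma(a)$ for each of its bound slots $a$. Relays are closed. To \emph{execute} $Q$ is to empty its slots and then write the resource of each $o\in Q$ into $\varphi(o)$. The result is feasible: every resource has a copy $o\in O$, and either $\nu(o)\notin Q$ or $\sigma(\nu(o))\in Q$.

\subsection{The Cost of Executing a Relay}

A \emph{client} is a pair $v=(j,\ell)$, located at $j$, with weight $w_v=w_j^\ell$. Let $a_v$ be its nearest slot in $X^\ell$, at distance $r_v$. Let $o_v$ be its nearest copy of $\ell$ in $O$, at distance $z_v$. Distances refer to the metric $r$. Put
\[
b_v=\nu(o_v),\qquad y_v=\max\{r_v,z_v\},\qquad Y^p=\sum_vw_vy_v^p,\qquad Z^p=\sum_vw_vz_v^p .
\]
The access cost of $x$ is at most $Y^p$, and that of $O$ equals $Z^p$. By the choices of $\nu$ and $\sigma$,
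\begin{equation}\label{eq:near}
r(o_v,b_v)\le r_v+z_v,\qquad\text{and}\qquad r(b_v,\sigma(b_v))\le r_v+z_v\ \text{ if $b_v$ is bound}.
\end{equation}
Define the nonnegative numbers $A_v=(2y_v+z_v)^p-y_v^p$ and $B_v=(2y_v+3z_v)^p-(2y_v+z_v)^p$. Note that $A_v+B_v\le5^py_v^p$. For a closed set $Q$, let
\[
\Gamma(Q)=\sum_vw_v\Big(-\ind[o_v\in Q]\,(y_v^p-z_v^p)+\ind[a_v\in Q]\,A_v+\ind[a_v\ne b_v,\ a_v,b_v\in Q]\,B_v\Big).
\]

\begin{lemma}\label{lem:execute}
After a closed set $Q$ is executed, the clients can be reassigned so that the access cost changes by at most $\Gamma(Q)$. In this assignment, each client $v$ travels at most $5y_v$ and uses either a slot outside $Q$ or a copy $o\in Q$ with $\nu(o)=b_v$. Moreover, summing over all relays,
\begin{equation}\label{eq:main}
\E\sum_P\Gamma(P)\le\frac1g\,G_\gamma(Y,Z).
\end{equation}
\end{lemma}
\begin{proof}
Assign $v$ by the first rule that applies.
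\begin{enumerate}
\item If $o_v\in Q$, and either $z_v<r_v$ or $a_v\in Q$, use $o_v$.
\item If $a_v\notin Q$, keep $a_v$.
\item If $b_v\notin Q$, use $b_v$. By \eqref{eq:near}, the distance is at most $r_v+2z_v$.
\item If $a_v=b_v$, use $\sigma(b_v)$. The distance is at most $2r_v+z_v$.
\item Otherwise use $\sigma(b_v)$. Going through $o_v$ and $b_v$, the distance is at most $2r_v+3z_v$.
\end{enumerate}
In the last two rules $b_v\in Q$, so $b_v$ is bound and $\sigma(b_v)\in Q$.

Under rule 1, the change per unit demand is $-(y_v^p-z_v^p)$ if $z_v<r_v$. Otherwise $y_v=z_v$, $a_v\in Q$, and the change is at most $z_v^p\le A_v$. Under rule 2 nothing changes, and $o_v\in Q$ is possible only if $y_v=z_v$. For the remaining rules, the function $t\mapsto(\alpha t+\beta)^p-t^p$ is nondecreasing when $\alpha\ge1$ and $\beta\ge0$, so we may replace $r_v$ by $y_v$. Since $y_v+2z_v\le2y_v+z_v$, the change is at most $A_v$ under rules 3 and 4, and at most $A_v+B_v$ under rule 5.

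If $y_v>z_v$, then $o_v$ is missing and lies in exactly one relay. Therefore
\begin{equation}\label{eq:split}
\sum_P\Gamma(P)=-(Y^p-Z^p)+J,\qquad 0\le J\le5^pY^p,
\end{equation}
where $J$ collects the terms with $A_v$ and $B_v$. By \eqref{eq:prob} and Minkowski's inequality,
\[
\E J\le\frac1g\sum_vw_v(A_v+\gamma B_v)\le\frac1g\Big((1-\gamma)(2Y+Z)^p+\gamma(2Y+3Z)^p-Y^p\Big).
\]
Together with \eqref{eq:split}, this gives \eqref{eq:main}.
\end{proof}

\subsection{Shortening a Relay}

A relay can be too long for a coalition. However, a slot reaches position $t$ with probability at most $g^{-t}$, so we can overpay at that position by almost a factor $g^t$. A displaced resource will jump over position $t$ unless the resource there serves less demand by such a factor. After $s$ stops, the demand being carried has dropped by about $g^{s^2/2}$, and the last resource can be sent anywhere.

\begin{lemma}\label{lem:short}
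Let $L=\sqrt{2\log_g\Delta}$. For every $\eta>0$ there is a constant $K$ with the following property. If $s\ge L+K\ln(L+2)$, each relay $P$ can be replaced by a feasible deviation of at most $s$ slots that changes the access cost by at most $\Gamma(P)+\mathcal E(P)$, where $\E\sum_P\mathcal E(P)\le\eta Y^p$.
\end{lemma}
\begin{proof}
We proceed in three steps.

\textbf{I) Parameters.} Let $\Lambda_t=g^t/t^{2p}$. Fix an integer $t_0\ge2$ such that $2\cdot10^p/(t_0-1)\le\eta$, and such that $\Lambda_t$ is nondecreasing and at least $1$ for $t\ge t_0$. Let $t_1\ge t_0$ be the least integer with $g^{t_1}\ge(t_1+\lceil L\rceil)^{2p}$. Then $t_1=O(\ln(L+2))$, and we choose $K$ so that $s\ge t_1+\lceil L\rceil+1$. For $1\le i\le\lceil L\rceil$ we have $\Lambda_{t_1+i}\ge g^i$. Hence
\begin{equation}\label{eq:product}
\prod_{t=t_0+1}^{s-1}\Lambda_t\ge g^{L^2/2}=\Delta .
\end{equation}

\textbf{II) The deviation.} A relay with $T\le s$ slots is executed as it is, with $\mathcal E(P)=0$. Let $T>s$. For a slot $a$, put $\kappa(a)=\sum_{v:b_v=a}w_vy_v^p$, so that $\sum_a\kappa(a)=Y^p$. For $t<T$, put
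\[
W_t=\sum_{v:b_v=a_t}w_v,\qquad \delta_t=r(a_t,a_{t+1})=r(a_t,\sigma(a_t)).
\]
Since $\sigma(a_t)$ is missing, $\delta_t\ge1$. By \eqref{eq:near},
\begin{equation}\label{eq:kappa}
W_t\delta_t^p\le2^p\kappa(a_t).
\end{equation}

Keep the positions $1,\dots,t_0$, and then scan $t=t_0+1,\dots,T-1$. With $q$ denoting the last kept position, keep $t$ if $W_q>\Lambda_tW_t$ and fewer than $s-1$ positions have been kept. Otherwise skip $t$. Finally, keep $T$.

The deviation writes the resource of $o_1$ into $a_1$ and moves the old content of each kept slot other than $a_T$ into the next kept slot. It changes at most $s$ slots. It stores the same multiset of resources as the full execution of $P$, so it is feasible.

\textbf{III) The additional cost.} For $t<T$, the full execution puts the old content of $a_t$ into $a_{t+1}$. Let $\xi_t$ be the distance from $a_{t+1}$ to the slot where the deviation leaves that content. Then $\xi_t=0$ for $t<t_0$, and $\xi_t=\delta_t$ if $t$ is skipped.

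Consider a kept position $q$ with $t_0\le q<T$, and let $I$ be the set of positions skipped between $q$ and the next kept one. Then $\xi_q\le\sum_{t\in I}\delta_t$. Suppose first that $q$ is not the $(s-1)$st kept position. Then $W_q\le\Lambda_tW_t$ for all $t\in I$. Since $\sum_{t\in I}t^{-2}\le1$, Jensen's inequality gives
\[
W_q\xi_q^p\le W_q\sum_{t\in I}t^{2p-2}\delta_t^p\le\sum_{t\in I}\frac{g^t}{t^2}\,W_t\delta_t^p .
\]
Suppose instead that $q$ is the $(s-1)$st kept position. The $i$th kept position is at least $i$, so \eqref{eq:product} gives $W_q\le W_{t_0}/\Delta$. As $\xi_q^p\le\Delta$, we get $W_q\xi_q^p\le W_{t_0}\delta_{t_0}^p$.

Combining these cases with \eqref{eq:kappa}, and using $g^t/t^2\ge1$ for $t\ge t_0$, we obtain
\[
\sum_{t=t_0}^{T-1}W_t\xi_t^p\le2^{p+1}\sum_{t=t_0}^{T-1}\frac{g^t}{t^2}\,\kappa(a_t).
\]

Now use the assignment of Lemma~\ref{lem:execute}, but let the clients of $o_{t+1}$ follow the old content of $a_t$. Each such client has $b_v=a_t$ and travels at most $5y_v+\xi_t$. Only those with $t\ge t_0$ are affected. The additional cost is therefore at most
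\[
2^p\sum_{t=t_0}^{T-1}\big(5^p\kappa(a_t)+W_t\xi_t^p\big)\le 2\cdot10^p\sum_{t=t_0}^{T-1}\frac{g^t}{t^2}\,\kappa(a_t)=:\mathcal E(P).
\]
By \eqref{eq:prob},
\[
\E\sum_P\mathcal E(P)\le2\cdot10^p\sum_a\kappa(a)\sum_{t\ge t_0}t^{-2}\le\eta Y^p.\qedhere
\]
\end{proof}

\section{Performance Guarantee of a Coalitional Equilibrium}

Recall that $s^*=\min\{\log_gm,\sqrt{2\log_g\Delta}\}$. We first show that coalitions slightly larger than $s^*$ suffice.

\begin{theorem}\label{thm:upper}
Let $g>2^p-1$ and $\epsilon>0$, and let the placement costs be zero. There are constants $K,\eta>0$ such that the following holds for $s\ge s^*+K\ln(s^*+2)$. Every feasible $x$ with $\Phi(x)>(\lambda_\gamma^p+\epsilon)\OPT$ has a feasible deviation of at most $s$ slots that lowers $\Phi$ by at least $\eta\Phi(x)/m$. In particular,
\[
\PoA(s,m,\Delta)\le\lambda_\gamma^p+\epsilon .
\]
\end{theorem}
\begin{proof}
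Define $\eta>0$ by $G_\gamma\big(1,(\lambda_\gamma^p+\epsilon)^{-1/p}\big)=-2g\eta$. We have $Y^p\ge\Phi(x)>(\lambda_\gamma^p+\epsilon)Z^p$. By homogeneity and monotonicity of $G_\gamma$, inequality \eqref{eq:main} gives
\begin{equation}\label{eq:negative}
\E\sum_P\Gamma(P)\le-2\eta Y^p .
\end{equation}
It suffices to find at most $m$ feasible deviations from $x$, each of at most $s$ slots, whose changes in cost sum to at most $-\eta Y^p$.

If $s^*=\sqrt{2\log_g\Delta}$, such deviations exist by \eqref{eq:negative} and Lemma~\ref{lem:short}.

Suppose that $s^*=\log_gm$. A relay with more than $s$ slots has a bound slot at position $s$, and there are at most $m$ bound slots. By \eqref{eq:prob}, such a relay exists with probability at most $mg^{-s}$. For large $K$, this is at most $\min\{1/2,\eta5^{-p}\}$. Condition on there being none. By \eqref{eq:split}, the left side of \eqref{eq:negative} increases by at most $\eta Y^p$. So for some outcome the relays themselves are the required deviations.
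\end{proof}

\begin{remark}
As $u\to\infty$, we have $\lambda_\gamma\to\lambda_0$. By Proposition~\ref{prop:tree}, the limiting constant $\lambda_0^p$ cannot be lowered, even by coalitions of size $m^{o(1)}$. For small caches a gap remains. For metric costs and arbitrary cache sizes, the best constant lies between $\frac{g+1}{g-1}$ and $\frac{g+3}{g-1}$.
\end{remark}

\subsection{Optimality of the Coalition Size}

Slightly smaller coalitions fail, even when the agents lie on a line.

\begin{theorem}\label{thm:lower}
Let $g>1$. There is a constant $K$ such that $\PoA(s,m,\Delta)\ge R$ whenever $R\ge1$ and $1\le s\le s^*-\log_gR-K\ln(s^*+2)$.
\end{theorem}
\begin{proof}
Take agents $1,\dots,s+1$ with $u_1=u$, $U_t=\lceil gu_t\rceil$, and $u_{t+1}=U_t+1$. Put $C=u+2/(g-1)$. Since $u_{t+1}\le gu_t+2$, we have $u_t\le Cg^{t-1}$ and $U_t\le Cg^t$. Define
\[
D_1=1,\qquad D_{t+1}=RsU_tD_t\quad(1\le t\le s),
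\]
and place the agents in order on a line so that $c_{t,t+1}=D_t$.

A special resource is demanded at rate $1$ by agents $1$ and $2$. In the allocation $x$, it occupies one slot of agent $2$. For $t\le s$, every other slot of agent $t$ holds a distinct resource of \emph{level} $t$, demanded only by agent $t$ at rate $1/D_{t+1}$. All remaining slots are empty. Thus $\Phi(x)=1$.

With the original sizes, we can store the special resource at agents $1$ and $2$, and the resources of level $t$ at agent $t+1$. Hence $\OPT\le\sum_{t=1}^sU_tD_t/D_{t+1}=1/R$.

Let $x'$ be feasible with $\Phi(x')<1$. It must store the special resource at both agents $1$ and $2$. It must also store each resource of level $t$ at one of the agents $1,\dots,t+1$. Fix $t\le s$. In $x$, the agents $1,\dots,t$ are full and hold each resource of level at most $t$ exactly once. In $x'$, they hold an additional copy of the special resource. So some resource of level at most $t$ is absent from all of them. It must have level $t$ and now be stored at agent $t+1$. Consequently all $s+1$ agents change a slot, and $x$ is an $s$-equilibrium.

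The total original capacity is at most $Cg^{s+1}/(g-1)$. The largest access cost is at most $s^pD_s$, and
\[
\log_g(s^pD_s)\le\frac{s^2}2+s\log_g(2^pCRs)\le\frac12\big(s+\log_g(2^pCRs)\big)^2 .
\]
For large $K$, the assumption on $s$ makes these two quantities at most $m$ and $\Delta$, respectively.
\end{proof}

\subsection{Arbitrary Placement Costs}\label{sec:placement}

Placement costs can prevent a resource from jumping along a relay. The square root then disappears from the threshold.

\begin{theorem}\label{thm:placement}
Let $g>2^p-1$, and allow arbitrary nonnegative placement costs. There is a constant $K$ such that, if $s\ge\log_gm+K$, every $s$-equilibrium has $\Phi(x)\le K\cdot\OPT$. If $1\le s\le\log_gm-K$, there is an instance with $\Delta=1$ and an $s$-equilibrium with $\Phi(x)>0=\OPT$.
\end{theorem}
\begin{proof}
For the second claim, modify the instance of Theorem~\ref{thm:lower}. Set all distances between distinct agents to $1$. Give each resource of level $t$ zero demand, and placement cost $1$ at the agents $i>t+1$. All other placement costs are zero. Then $\Phi(x)=1$ and $\OPT=0$, and the proof of stability is unchanged.

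For the first claim, let $x$ be an $s$-equilibrium and let $F$ be the placement cost of $O$, so that $\OPT=Z^p+F$. Take $\eta$ from the proof of Theorem~\ref{thm:upper} with $\epsilon=1$. Condition on all relays having at most $s-1$ slots. For large $K$, this event fails with probability at most $\min\{1/2,\eta5^{-p}\}$.

The relays together add placement cost at most $F$. Summing their equilibrium conditions gives $0\le F+\sum_P\Gamma(P)$. As in the proof of Theorem~\ref{thm:upper}, either $Y^p\le(\lambda_\gamma^p+1)Z^p$ or $\eta Y^p\le F$. In both cases $Y^p=O(\OPT)$, which bounds the access cost of $x$.

The fixed slots have total placement cost at most $F$. For a non-fixed slot $a$, let $Q_a$ be the smallest closed set containing $a$. It consists of $a$ and part of at most one relay, so it has at most $s$ slots. Executing it is not profitable. Writing $f(o)$ for the placement cost of $o$, Lemma~\ref{lem:execute} gives
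\[
f_a^{x_a}\le\sum_{o\in Q_a}f(o)+5^p\sum_{v:a_v\in Q_a}w_vy_v^p .
\]
A slot $b$ lies in $Q_a$ only if $a$ is on the backward chain of $b$, as defined in Appendix~I. Every copy in $Q_a$ equals $\sigma(b)$ for a slot $b\in Q_a$. By Lemma~\ref{lem:chain}, a backward chain has expected length at most $1+\sum_{t\ge1}g^{-t}=g/(g-1)$, and our conditioning at most doubles this bound. Summing over $a$ and taking expectations, the non-fixed slots cost at most $\frac{2g}{g-1}(F+5^pY^p)=O(\OPT)$.
\end{proof}

\section{Glauber Dynamics with Coalitional Updates}

Theorem~\ref{thm:upper} also applies to a block version of the dynamics in \cite{source}. Let $N=\sum_iU_i$. At each step, choose a uniformly random set $S$ of $\min\{s,N\}$ slots. It selects a feasible joint action with probability proportional to $e^{-\beta c_S}$. The following bound holds for every $\beta>0$, whether or not the chain mixes quickly.

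\begin{proposition}
Under the assumptions of Theorem~\ref{thm:upper}, let $\alpha=\eta/(mN^s)$. From any feasible $x^0$, the state $x^t$ after $t$ steps satisfies
\[
\E\,\Phi(x^t)\le(\lambda_\gamma^p+\epsilon)\OPT+e^{-\alpha t}\Phi(x^0)+\frac{s\ln(k+1)}{\alpha\beta}.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:potential}, an update samples from the Gibbs distribution of $\Phi$ on at most $(k+1)^s$ allocations, one of which is the current one. Such a distribution minimizes expected cost minus $1/\beta$ times entropy. Its expected cost therefore exceeds the minimum by at most $s\ln(k+1)/\beta$.

Put $\theta=(\lambda_\gamma^p+\epsilon)\OPT$. If $\Phi(x^t)>\theta$, the set $S$ contains the deviation of Theorem~\ref{thm:upper} with probability at least $N^{-s}$. So in all cases
\[
\E[\Phi(x^{t+1})\mid x^t]\le\Phi(x^t)-\alpha\big(\Phi(x^t)-\theta\big)+s\ln(k+1)/\beta .
\]
The definition of $\eta$ gives $\alpha\le\eta<1$, and iterating proves the claim.
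\end{proof}

With the smallest admissible $s$, the time scale $1/\alpha$ is $N^{O(1+\sqrt{\log\Delta})}$, which is polynomial for bounded $\Delta$. Since the comparison is with smaller caches, this is a guarantee for decentralized play and does not improve the centralized approximation factors.

\section{Conclusions}

We determined how much extra cache and how much cooperation make all equilibria of the data placement game efficient when access costs are $p$th powers of a metric. For coalitions of subpolynomial size, the caches must be enlarged by a factor $g>2^p-1$. The critical coalition size is then $\min\{\log_gm,\sqrt{2\log_g\Delta}\}$ without placement costs and $\log_gm$ with them. Without placement costs, we also found the exact price of anarchy above the threshold in the limit of large caches. The exact constants for small caches and for nonzero placement costs remain open.

\section*{Appendix I}

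We use the notation of Section~\ref{sec:relay}. The \emph{backward chain} of a non-fixed slot $a$ starts at $a^1=a$. It continues with $a^{t+1}=\sigma^{-1}(\varphi^{-1}(a^t))$ as long as this slot is defined and differs from $a$. Since $\sigma$ and $\varphi$ are injective, its slots are distinct. All of them, except possibly the last, are hit. Let $h(a)$ be the number of hit slots on the chain.

\begin{lemma}\label{lem:chain}
For every non-fixed slot $a$ and $t\ge1$, we have $\PP(h(a)\ge t)\le g^{-t}$. Moreover, both inequalities in \eqref{eq:prob} hold.
\end{lemma}
\begin{proof}
Reveal $\varphi^{-1}(a^1),\varphi^{-1}(a^2),\dots$ in order. Suppose the chain has reached a slot $a^t$ of agent $i$, and $e$ earlier slots of the chain belong to $i$. All of these were hit. The rest of $\varphi$ at $i$ is thus a uniform injection of $n_i-e$ copies into $N_i-e$ slots. By \eqref{eq:slack}, the slot $a^t$ is hit with conditional probability
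\[
\frac{n_i-e}{N_i-e}\le\frac{n_i}{N_i}\le\frac1g .
\]
This proves the first claim. A slot at position at least $t$ has $h(a)\ge t$, and fixed slots lie in no relay. The first inequality in \eqref{eq:prob} follows.

Next let $b\ne a$ hold the same resource as $a$. For $b$ to be on the backward chain of $a$, it must be bound, and $\varphi(\sigma(b))=a^t$ for some $t$. The case $t=1$ is impossible, because $\sigma(b)$ is missing while $a$ holds its resource. For $t\ge2$, the chain reaches $a^t$ with probability at most $g^{-(t-1)}$. Given the history, the event $\varphi(\sigma(b))=a^t$ is impossible unless $\sigma(b)$ is an unrevealed copy at the agent $i$ of $a^t$. In that case $u_i\ge u$, and by \eqref{eq:slack} the event has probability
\[
\frac1{N_i-e}\le\frac1{N_i-n_i}\le\frac1{(g-1)u}.
\]
Summing over $t\ge2$, the slot $b$ is on the chain of $a$ with probability at most $1/((g-1)^2u)$.

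If $a$ and $b$ lie in the same relay, one of them is on the backward chain of the other. This event therefore has probability at most $2/((g-1)^2u)$. It also has probability at most $1/g$, since $a$ must be hit. The smaller of the two bounds is $\gamma/g$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{source} S.~R. Etesami, ``Distributed computation for the non-metric data placement problem using Glauber dynamics and auctions,'' arXiv:2210.07461, 2022.
\bibitem{brs} I.~Baev, R.~Rajaraman, and C.~Swamy, ``Approximation algorithms for data placement problems,'' \emph{SIAM Journal on Computing}, vol.~38, no.~4, 2008.
\bibitem{swamy} C.~Swamy, ``Improved approximation algorithms for matroid and knapsack median problems and applications,'' \emph{ACM Transactions on Algorithms}, vol.~12, no.~4, 2016.
\bibitem{kls} R.~Krishnaswamy, S.~Li, and S.~Sandeep, ``Constant approximation for $k$-median and $k$-means with outliers via iterative rounding,'' in \emph{Proc. STOC}, 2018.
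\bibitem{etesami26} S.~R. Etesami, ``An improved $(1+2e)$-approximation algorithm for metric data placement,'' arXiv:2611.13224, 2026.
\bibitem{vetta} A.~Vetta, ``Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions,'' in \emph{Proc. FOCS}, 2002.
\bibitem{ags} K.~Avrachenkov, J.~Goseling, and B.~Serbetci, ``A low-complexity approach to distributed cooperative caching with geographic constraints,'' arXiv:1704.04465, 2017.
\bibitem{arya} V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit, ``Local search heuristics for $k$-median and facility location problems,'' \emph{SIAM Journal on Computing}, vol.~33, no.~3, 2004.
\bibitem{gt} A.~Gupta and K.~Tangwongsan, ``Simpler analyses of local search algorithms for facility location,'' arXiv:0809.2554, 2008.
\bibitem{kpr} M.~R. Korupolu, C.~G. Plaxton, and R.~Rajaraman, ``Analysis of a local search heuristic for facility location problems,'' \emph{Journal of Algorithms}, vol.~37, no.~1, 2000.
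\bibitem{kknss} R.~Krishnaswamy, A.~Kumar, V.~Nagarajan, Y.~Sabharwal, and B.~Saha, ``The matroid median problem,'' in \emph{Proc. SODA}, 2011.
\bibitem{afs} S.~Ahmadian, Z.~Friggstad, and C.~Swamy, ``Local-search based approximation algorithms for mobile facility location problems,'' in \emph{Proc. SODA}, 2013; arXiv:1301.4478.
\bibitem{rt} T.~Roughgarden and \'E.~Tardos, ``How bad is selfish routing?'' \emph{Journal of the ACM}, vol.~49, no.~2, 2002.
\bibitem{cffht} I.~Caragiannis, A.~Filos-Ratsikas, S.~K.~S. Frederiksen, K.~A. Hansen, and Z.~Tan, ``Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship,'' in \emph{Proc. WINE}, 2016.
\bibitem{fppm} B.~L. Ferguson, D.~Paccagnan, B.~S.~R. Pradelski, and J.~R. Marden, ``Collaborative decision-making and the $k$-strong price of anarchy in common interest games,'' preprint, 2023.
\bibitem{bhr} A.~Bernstein, J.~Holm, and E.~Rotenberg, ``Online bipartite matching with amortized $O(\log^2n)$ replacements,'' \emph{Journal of the ACM}, vol.~66, no.~5, 2019.
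\bibitem{bh} M.~H.~L. Bodlaender and M.~M. Halld\'orsson, ``Beyond geometry: Towards fully realistic wireless models,'' in \emph{Proc. PODC}, 2014.
\end{thebibliography}

\end{document}
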